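\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\AT}{\mathfrak{A}}

\begin{document}

\title{Exponential Growth Is the Exact Limit of Sampled-Data Defense for DC Microgrids Against Tame False Data Injection Attacks of Unknown Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a false data injection (FDI) attack on the secondary integrators of a quasi-static DC microgrid may grow and still be rejected, when measurements are sampled, delayed and subject to errors with a known bound. Inputs are unsaturated and may vary between samples. An attack is called tame if it is eventually definable in a fixed o-minimal structure. Every formula built from arithmetic, exponentials, logarithms and real constants is tame. We construct one local defense whose residual error is ultimately bounded under every tame attack of at most exponential growth, with no knowledge of its formula, parameters or rate. Polynomially unbounded terms and growing oscillations below the Nyquist frequency may be added. Conversely, every superexponential tame waveform of unknown amplitude defeats every controller. We also find the best ultimate bound. For every tame family that depends continuously on its parameters, and almost every parameter, it equals the measurement error times an explicit extrapolation constant. The same defense attains it for all these families at once, and no centralized controller that knows the family does better. The construction is an existence result and is not claimed to be computable.
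\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, DC microgrid, exponentially unbounded attack, fundamental limits, o-minimal structure, sampled-data control.
\end{IEEEkeywords}

\section{Introduction}

Secondary control of a DC microgrid (MG) restores the average voltage and shares the load by adjusting the converter setpoints through integrators \cite{nasirian}. False data injected into an integrator accumulate, and software can make them arbitrarily large. Resilient designs have therefore moved from bounded attacks to unbounded ones \cite{zuo,lu}. Zhang \emph{et al.} \cite{source} consider attacks with a bounded derivative of some order, and then exponentially unbounded FDI (EU-FDI) attacks, $|\delta(t)|\le e^{\kappa t}$. The exponential envelope has since been adopted for nonlinear MGs and for safety filters \cite{clf,cbf}. These works do not say where this progression ends, or how small the error can be made.

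The designs in \cite{source,clf,cbf} raise a gain until it dominates the attack, as funnel control does \cite{funnel}. They are analyzed with instantaneous, noise-free feedback. A controller that sees only late and inexact samples has to predict the attack instead. The signal to be predicted grows exponentially and has an unknown form, yet the \emph{absolute} prediction error must stay bounded.

Related work treats other uncertainty classes. Li and Weiss \cite{weiss} achieve regulation under noise when the order and frequencies of the exosystem are unknown, for bounded harmonic signals. Online prediction has been studied for marginally stable and unstable linear systems \cite{pai,hazan}. Signals such as $t^{a}e^{bt+c\sqrt t}$ have no linear time-invariant generator. Closest in spirit is the theory of feedback capability \cite{xieguo}, which finds critical growth rates for uncertain nonlinearities in the state \cite{lixie,liguo,liu}. There, \cite{liguo} uses the growth of parameter sensitivities, and \cite{liu} shows that an unknown exponent changes the threshold. In \cite{lixie,liguo,liu} the parametric form is known to the controller. Here it is not.

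The contributions, all for the model of Section II, are the following.
\begin{itemize}
\item[1)] \emph{The exact growth limit} (Theorem \ref{thm:1}). One defense rejects all tame attacks of at most exponential growth, with an ultimate bound that depends on the attack. It also tolerates added polynomially unbounded terms and outputs of unknown linear exosystems, stable or not, with frequencies below the Nyquist frequency. No controller rejects all multiples of a superexponential tame waveform. No controller rejects all attacks under an exponential envelope.
\item[2)] \emph{The exact ultimate bound} (Theorem \ref{thm:2}). For almost every member of each continuously parametrized tame family, the residual of the defense has ultimate bound $\nu\Gamma(\Lambda)$, and this is optimal. Here $\nu$ is the measurement error and $\Lambda$ lists the growth rates of the parameter sensitivities.
\item[3)] \emph{A linearization principle} (Lemma \ref{lem:inc}). Near a generic member of an exponentially bounded tame family, the difference of any two members nearly solves one linear equation with constant coefficients. This holds even when the two members are exponentially far apart.
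\end{itemize}

Several tools are borrowed. Selecting the first consistent hypothesis is identification by enumeration \cite{gold}. The linear filters and the two-point bound come from optimal recovery \cite{mr}. The slow admission of hypotheses adapts an idea of Cover \cite{cover}. The path in Lemma \ref{lem:inc} is an elementary substitute for quasi-convex decomposition \cite{kp}. Nested adversaries like the one in Theorem \ref{thm:1} also appear in \cite{liu}.

Section II gives the model. Section III formulates the problem, builds the defense and proves the theorems. Section IV evaluates the bound in several cases, and Section V concludes.

\noindent\textit{Notations:} $\|\cdot\|$ is the maximum norm or its induced norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $\partial=\mathrm d/\mathrm dt$. For a real polynomial $P$, $\ker P$ is the space of real solutions of $P(\partial)f=0$. A \emph{box} is a product of nondegenerate compact intervals with rational endpoints. A box \emph{around} a point contains that point in its interior.

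\section{Secondary Control With Sampled Measurements}

Consider $N$ droop-controlled converters with voltages $V_i$, currents $I_i$ and virtual impedances $R_i>0$. As in \cite{source}, each converter produces its demanded voltage, and a locally integrable attack $\delta_i(t)$ enters the integrator that generates the secondary setpoint $x_i$:
\begin{equation}\label{eq:plant}
V_i=V_{\rm ref}+x_i-R_iI_i,\qquad I=YV,\qquad \dot x_i=u_i+\delta_i .
\end{equation}
The conductance matrix $Y$ of lines and loads is positive definite with nonpositive off-diagonal entries. Since $Y^{-1}\ge0$ entrywise, exactly one operating point has mean voltage $V_{\rm ref}$ and equal values $R_iI_i$. Let $x^*$ be its setpoint and put $\varepsilon=x-x^*$. The voltage error is $(\mathrm{Id}+\operatorname{diag}(R_i)Y)^{-1}\varepsilon$. So bounded voltage regulation and load sharing amount to a bound on $\varepsilon$.

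Fix a sampling period $h>0$, a latency $\tau\ge0$ and an error level $\nu>0$, all known. Put $H=\tau+h$. At time $t_k=kh+\tau$, converter $i$ receives
\begin{equation}\label{eq:meas}
y_i[k]=x_i(kh)+w_i[k],\qquad |w_i[k]|\le\nu .
\end{equation}
A \emph{controller} is any deterministic rule that selects an integrable input on $[0,t_0]$ without data, and on $[t_k,t_{k+1}]$ from $y[0],\dots,y[k]$. It may be centralized, and it may know $Y$ and $x^*$. For a fixed attack, the \emph{ultimate bound} of a closed-loop signal $e$ is
\begin{equation}
J(e)=\sup_{a>0}\ \limsup_{t\to\infty}\ \sup\{\|e(t)\|:\ \|x(0)\|\le a,\ w\text{ as in \eqref{eq:meas}}\}.
\end{equation}
We call $e$ uniformly ultimately bounded (UUB) if $J(e)<\infty$.

The \emph{drift} of channel $i$ is $D_i(t)=x_i(0)+\int_0^t\delta_i$. A converter knows its own input, so it can compute
\begin{equation}
z_i[k]=y_i[k]-\int_0^{kh}u_i=D_i(kh)+w_i[k].
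\end{equation}
Our defense builds from $z_i$ a locally Lipschitz prediction $p_i$ of $D_i$, with $p_i(0)=0$. It applies $u_i=u_i^0-\dot p_i$, where $u^0$ is the nominal secondary control. Then
\begin{equation}\label{eq:split}
x=\int_0^tu^0+d,\qquad d_i=D_i-p_i .
\end{equation}
The \emph{residual} $d$ does not depend on $u^0$. The next assumption is used only to pass from $d$ to $\varepsilon$.

\begin{assumption}\label{ass:1}
The nominal layer is input-to-state stable: there are $G_0,G\ge0$ and $c>0$ such that \eqref{eq:split} implies
$\|\varepsilon(t)\|\le G_0+Ge^{-ct}+G\sup_{s\le t}e^{-c(t-s)}\|d(s)\|$.
\end{assumption}

This is the usual estimate for a linear cooperative protocol whose attack-free loop is exponentially stable. It also holds if $x^*$ is known and $u^0=e^{-t}x^*$, in which case $J(\varepsilon_i)=J(d_i)$.

\begin{remark}
Suppose that all voltages and currents are sampled as well, at the same instants and with the same latency, each with a positive tolerance. For small $\nu$, the values computed from $y$ through \eqref{eq:plant} are admissible readings. Hence the negative results below remain true for such sensors, with a smaller $\nu$.
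\end{remark}

\section{Universal Attack-Resilient Control}

\subsection{Problem Formulation}

Fix an o-minimal expansion of $(\R,+,\cdot,<,\exp)$ in a countable language. The structure $(\R,+,\cdot,<,\exp)$ itself is one \cite{wilkie}. \emph{Definable} will always mean definable without parameters, so there are countably many definable sets. We use two standard facts \cite{vdd,vddm}.
\begin{itemize}
\item[F1:] For each $r$, the domain of a definable function is a finite union of definable cells on which the function is $C^r$. A coordinate projection maps each cell homeomorphically onto an open cell. Definable sets with empty interior are Lebesgue null. Every fiber in $\R$ of a definable set is a finite union of points and intervals.
\item[F2:] The germs at $+\infty$ of the functions $g(\theta,\cdot)$, with $g$ definable and $\theta$ any real vector, form a field $\HH$ closed under differentiation. Each germ has an eventual sign and a limit in $[-\infty,\infty]$.
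\end{itemize}
The \emph{exponent} of $f\in\HH\setminus\{0\}$ is $\lambda(f)=\lim t^{-1}\log|f|=\lim f'/f\in[-\infty,\infty]$, and $\lambda(0)=-\infty$. The derivative of a bounded germ tends to $0$. Consequently $\lambda(f)<\infty$ implies $\lambda(f')<\infty$.

\begin{definition}[Attacks]\label{def:att}
An attack is \emph{tame} if its germ lies in $\HH$. The class $\AT$ consists of the attacks that for large $t$ equal $\delta^{\rm t}+\delta^{\rm p}+\delta^{\rm o}$, where
\begin{itemize}
\item $\delta^{\rm t}$ is tame and $\lambda(\delta^{\rm t})<\infty$;
\item $\delta^{\rm p}=b_0+\dots+b_\gamma$ for some $\gamma$, where the $r$-th weak derivative of $b_r$ is essentially bounded;
\item $\delta^{\rm o}\in\ker Q$ for an \emph{oscillatory} polynomial $Q$, that is, a real monic polynomial whose roots all satisfy $0<|\operatorname{Im}s|<\pi/h$. We allow $Q=1$.
\end{itemize}
\end{definition}

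An attack in $\AT$ is arbitrary on an initial interval of unknown length. The class contains the polynomially unbounded attacks of \cite{source} and all the attacks tested there. It also contains every output of a linear exosystem with frequencies below $\pi/h$.

\begin{definition}[Families]
A \emph{family} is a definable $g:\Theta\times[0,\infty)\to\R$ with $\Theta\subset\R^n$ open, $n\ge0$. It is an \emph{attack family} if $\theta\mapsto g(\theta,\cdot)$ is continuous into $L^1_{\rm loc}[0,\infty)$. A point of $\R^n$ is \emph{generic} if it lies in no definable set with empty interior.
\end{definition}

Almost every point is generic, and a definable set that contains a generic point contains a neighborhood of it. Moreover, \emph{every germ in $\HH$ is $g(\theta,\cdot)$ for some family $g$ and some generic $\theta$}. To see this, take a representation with the fewest parameters. If $\theta$ were not generic, it would lie in a cell of lower dimension, and F1 would remove a parameter.

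A finite-dimensional real subspace of $\HH$ has a basis $f_1,\dots,f_m$ with $f_j/f_{j+1}\to0$. Indeed, choose $f_m$ of maximal growth and continue in the kernel of $f\mapsto\lim f/f_m$. We call $\lambda(f_1),\dots,\lambda(f_m)$ the \emph{exponents of the subspace}. They do not depend on the basis, because the number of them that are at most $r$ is the dimension of $\{f:\lambda(f)\le r\}$.

\begin{definition}[Spectrum and extrapolation constant]
For generic $\theta$, the \emph{spectrum} $\Lambda(\theta)=(\lambda_1,\dots,\lambda_m)$ lists the positive exponents of $\operatorname{span}_j\{\partial_{\theta_j}g(\theta,\cdot)\}$, with multiplicity. If one of them is $+\infty$, put $\Gamma(\Lambda)=\infty$. Otherwise the spectrum is \emph{finite}, and we put $E_\Lambda=\ker\big(s\prod_j(s-\lambda_j)\big)$ and
\begin{equation}\label{eq:Gamma}
\Gamma(\Lambda)=\max\{|f(s)|:\ \tau\le s\le H,\ f\in E_\Lambda,\ |f(-lh)|\le1\text{ for }l=0,1,2,\dots\}.
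\end{equation}
\end{definition}

The derivatives exist for large $t$ by Lemma \ref{lem:gen} below.

\noindent\textbf{Problem.} \textit{Determine which growth rates of attacks allow $\varepsilon$ to be kept UUB, find the least ultimate bound, and attain it by a local law that is told nothing about the attack.}

\begin{remark}
Even with ideal sensing, the envelope guarantee of \cite[Theorem 1]{source} fails for the error equations used in its proof. These are
\[
\dot\zeta=-\mathcal M\big(\operatorname{diag}(e^{\xi_i})\zeta+\delta\big),\qquad
\dot\xi_i=\alpha_i|\zeta_i|-\beta_i(\xi_i-\hat\xi_i),\qquad
\dot{\hat\xi}_i=\rho_i(\xi_i-\hat\xi_i),
\]
with $\mathcal M$ invertible. Let $\zeta$ consist of smooth bumps of height $k$ and width $k^{-3}$ at the integers $k\ge k_0$. Then $\zeta$ is integrable, so $\xi_i-\hat\xi_i$ and $\rho_i\xi_i+\beta_i\hat\xi_i$ are bounded uniformly in $k_0$. The attack $\delta=-\mathcal M^{-1}\dot\zeta-\operatorname{diag}(e^{\xi_i})\zeta$ is thus $O(t^4)$, and it vanishes before $k_0-1$. For large $k_0$ it obeys any given exponential envelope, yet $\zeta$ is unbounded. No result of \cite{source} is used below.
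\end{remark}

\subsection{Differences of Tame Attacks}

\begin{lemma}\label{lem:gen}
Let $\theta^0$ be generic.
\begin{itemize}
\item[(a)] A definable property that holds at $(\theta^0,t)$ for all large $t$ holds on $U\times[T,\infty)$, for some $T$ and some box $U$ around $\theta^0$. In particular, for each $r$, a family is $C^r$ on such a set.
\item[(b)] For every family $g$, $\lambda(\partial_{\theta_j}g(\theta^0,\cdot))\le\lambda(g(\theta^0,\cdot))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set of $\theta$ for which the property holds eventually is definable, so it contains a neighborhood of $\theta^0$. On this set, the infimum of the times $T\ge0$ after which the property holds is a definable function. By F1 it is continuous at $\theta^0$, hence bounded nearby. For smoothness, apply this to membership in the cell of F1 that eventually contains $(\theta^0,t)$.

(b) Otherwise there are rationals $\kappa<\kappa'$ such that, by (a), $|g|\le e^{\kappa t}$ and $|\partial_{\theta_j}g|\ge e^{\kappa't}$ on some $U\times[T,\infty)$. For large $t$ this contradicts the mean value theorem on a fixed segment in $U$.
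\end{proof}

\begin{lemma}\label{lem:ode}
Let $S\subset\HH$ be an $m$-dimensional real subspace whose exponents $\lambda_1,\dots,\lambda_m$ are real numbers. For large $t$, $S$ is the solution space of a monic linear differential operator of order $m$ whose coefficients converge to those of $\prod_j(\partial-\lambda_j)$. In particular, the Wronskian matrix of a basis is eventually invertible.
\end{lemma}

\begin{proof}
Take a basis with $f_j/f_{j+1}\to0$, and put $r_1=f_1'/f_1\to\lambda_1$. For nonzero $f\in\operatorname{span}(f_2,\dots,f_m)$, the germ $\phi=f/f_1$ is unbounded and $(\partial-r_1)f=f_1\phi'$. We claim that $\lambda(\phi')=\lambda(\phi)$. If $\lambda(\phi)>0$, this follows from $\phi'/\phi\to\lambda(\phi)$. If $\lambda(\phi)=0$, then $\lambda(\phi')\le0$, and $\lambda(\phi')<0$ would make $\phi$ bounded.

So $\partial-r_1$ maps $S$ onto a space with exponents $\lambda_2,\dots,\lambda_m$. By induction, $S$ is annihilated by $(\partial-r_m)\cdots(\partial-r_1)$ with $r_j\in\HH$ and $r_j\to\lambda_j$. All derivatives of the $r_j$ tend to $0$, so the coefficients converge as stated.
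\end{proof}

For a monic $P$, call $\varphi$ an \emph{$\eta$-solution of $P$} if $|P(\partial)\varphi|\le\eta\max_{j<\deg P}|\varphi^{(j)}|$ pointwise. For $P=1$ this means $\varphi=0$.

\begin{lemma}[Linearization of differences]\label{lem:inc}
Let $g$ be a family and let $\theta^0\in\Theta\subset\R^n$ be generic with finite spectrum $\Lambda$. There are an integer $\mu\ge1$ and a monic $P$ with real roots, whose positive roots are $\Lambda$, with the following property. For each $\eta>0$ there are $T$ and a box $U$ around $\theta^0$ such that, for all $\theta,\theta'\in U$,
\begin{equation}\label{eq:phi}
\varphi(t)=g(\theta,t)-g(\theta',t)+e^{-\mu t}\sum_{j=1}^n(\theta_j-\theta_j')t^{j-1}
\end{equation}
is an $\eta$-solution of $P$ on $[T,\infty)$.
\end{lemma}

\begin{proof}
For $n=0$ take $P=1$. Let $n\ge1$, and write $\partial_v$ for the derivative in the parameter direction $v$.

\emph{Step 1: infinitesimal differences.} The exponent of $\partial_vg(\theta^0,\cdot)$ takes finitely many values. Choose $\mu$ so that $-\mu$ is not among them, and put $\tilde g=g+e^{-\mu t}\sum_j\theta_jt^{j-1}$. At $\theta^0$, for $v\ne0$, we have $\lambda(\partial_v\tilde g)=\max\{\lambda(\partial_vg),-\mu\}$. So these germs form an $n$-dimensional space with real exponents, of which the positive ones are $\Lambda$. Let $P$ have all these exponents as its roots.

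Fix a rational $\eta'>0$. Take a monic rational $P_0$ of degree $n$ whose coefficient vector is within $\eta'$ of that of $P$ in $\ell^1$. Put
\[
\Phi=(\tilde g,\partial_t\tilde g,\dots,\partial_t^{n-1}\tilde g),\qquad Z=P_0(\partial_t)\tilde g .
\]
By Lemma \ref{lem:ode}, at $\theta^0$ and for large $t$, the matrix $A=\partial_\theta\Phi$ is invertible and
\begin{equation}\label{eq:cone}
|\partial_vZ|\le2\eta'\|\partial_v\Phi\|\qquad\text{for all }v\in\R^n .
\end{equation}
After permuting rows and columns, Gaussian elimination with complete pivoting gives $A=\mathsf L\,\mathsf D\,\mathsf R$. Here $\mathsf D$ is diagonal and invertible, and $\mathsf L$ and $\mathsf R$ are unit lower and unit upper triangular with entries of modulus at most $1$. For given permutations, the existence of this factorization is a definable property, and the factors are rational functions of $A$. By F1, one pair of permutations works at $\theta^0$ for all large $t$. By Lemma \ref{lem:gen}, the factorization, \eqref{eq:cone} and $C^{n+2}$ smoothness of $g$ all hold on some $U_1\times[T,\infty)$. Renumber the coordinates of $\theta$ and $\Phi$ accordingly.

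\emph{Step 2: a path whose image is short.} Fix $t\ge T$. Let $X_j(\theta)$ be column $j$ of $\mathsf R^{-1}$. Its $j$-th entry is $1$, its later entries vanish, and $\|X_j\|\le2^n$. Start at $\theta$. For $j=n,n-1,\dots,1$ in turn, follow $\pm X_j$ until the $j$-th coordinate equals $\theta'_j$. The later coordinates do not move, so the path ends at $\theta'$. Each leg multiplies the distance to $\theta'$ by at most $1+2^n$. Hence the path stays in $U_1$ whenever $\theta,\theta'$ lie in a small box $U$ around $\theta^0$, and $U$ does not depend on $t$.

On leg $j$, the velocity of $\Phi$ is $\pm\mathsf D_{jj}$ times column $j$ of $\mathsf L$. So $\Phi_1,\dots,\Phi_{j-1}$ are constant, $\Phi_j$ is monotone, and no component moves faster than $\Phi_j$. Let $\ell_j$ be the absolute change of $\Phi_j$ on this leg. It is also the length of the image of the leg under $\Phi$. Only legs $i\le j$ change $\Phi_j$, so
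\[
\ell_j\le\|\Phi(\theta,t)-\Phi(\theta',t)\|+\sum_{i<j}\ell_i .
\]
The image of the whole path therefore has length at most $2^n\|\Phi(\theta,t)-\Phi(\theta',t)\|$.

Integrating \eqref{eq:cone} along the path gives $|P_0(\partial)\varphi|\le2^{n+1}\eta'\max_{j<n}|\varphi^{(j)}|$. It remains to take $(2^{n+1}+1)\eta'\le\eta$.
\end{proof}

For an integer $L\ge0$, write
\[
W=[-Lh,\tau+2h],\qquad \|F\|_W=\sup_W|F|,\qquad |F|_L=\max_{0\le l\le L}|F(-lh)|,\qquad F^{[k]}(s)=F(kh+s).
\]

\begin{lemma}\label{lem:win}
Let $P$ be monic with real roots, let $Q$ be oscillatory, and let $\gamma\ge0$. Put $E=\ker(s^{\gamma+1}PQ)$ and let $L\ge\dim E$. There is $C\ge1$ with the following property. Suppose $F=F_1+\psi+r$ on $W$, where $\varphi=F_1^{(\gamma+1)}$ is an $\eta$-solution of $P$, $\psi$ is an $\eta$-solution of $Q$, and $\eta\le1/C$. Then
\begin{equation}\label{eq:win}
\min_{f\in E}\|F-f\|_W\le C\big(\eta|F|_L+\|r\|_W\big),\qquad
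\|F\|_W+|\varphi(0)|\le C\big(|F|_L+\|r\|_W\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f_1\in\ker(s^{\gamma+1}P)$ and $f_2\in\ker Q$ have the same initial data at $0$ as $F_1$ and $\psi$, and put $f=f_1+f_2$. Let $m$ be the largest of $|\varphi^{(j)}(0)|$, $j<\deg P$, and $|\psi^{(j)}(0)|$, $j<\deg Q$. For $\eta\le1$, Gronwall's inequality and variation of constants bound $\|\varphi-f_1^{(\gamma+1)}\|_W$ and $\|\psi-f_2\|_W$ by a constant times $\eta m$. Hence $\|F-f\|_W\le C_1\eta m+\|r\|_W$.

Distinct roots $s$ in the strip $|\operatorname{Im}s|<\pi/h$ have distinct values $e^{-sh}$. So $|\cdot|_L$ is a norm on $E$, by the confluent Vandermonde determinant. Also $f$ determines $f_1$ and $f_2$, since $s^{\gamma+1}P$ and $Q$ are coprime. Therefore
\[
m+\|f\|_W\le C_2|f|_L\le C_2\big(|F|_L+C_1\eta m+\|r\|_W\big).
\]
If $C_1C_2\eta\le1/2$, the term in $m$ can be absorbed on the left, and both estimates follow.
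\end{proof}

\subsection{Attack-Resilient Controller Design}

The channel index is dropped in this subsection.

\begin{definition}[Models]
A \emph{model} is specified by integers $k_0,\gamma,M\ge0$, a box $\mathcal Q$ of oscillatory polynomials of one degree, a family $g$, and a box $U\subset\Theta$ such that $g$ is continuous on $U\times[k_0h,\infty)$. It is the set $K$ of all primitives on $[k_0h,\infty)$ of the signals
\[
g(\theta,\cdot)+b_0+\dots+b_\gamma+\delta^{\rm o},\qquad\theta\in U,\quad |b_r^{(r)}|\le M,\quad\delta^{\rm o}\in\ker Q,\quad Q\in\mathcal Q,
\]
where the initial data of the $b_r$ and of $\delta^{\rm o}$ at $k_0h$ are bounded by $M$. The model is \emph{pure} if $M=0$. It is \emph{stable} if there are $L$ and $B$ such that
\begin{equation}\label{eq:stable}
\|F^{[k]}\|_W\le B\big(1+|F^{[k]}|_L\big)\qquad\text{for all }F\in K-K,\ k\ge k_0+L .
\end{equation}
\end{definition}

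There are countably many models. Each is invariant under adding constants. By the Arzel\`a--Ascoli theorem, the members that vanish at $k_0h$ form a compact set for locally uniform convergence. We say that $K$ \emph{contains} a drift if it contains its restriction to $[k_0h,\infty)$.

\begin{definition}[Certificates]
A \emph{filter} is a continuous map $a=(a_0,\dots,a_L):[\tau,\tau+2h]\to\R^{L+1}$ that, for some integer $m$, is rational at the points $\tau+jh/m$ and affine between them. Its \emph{defect} on a function $F$ at step $k$ is
\[
\Delta_k(F)=\max_{\tau\le s\le\tau+2h}\Big|F(kh+s)-\sum_{l=0}^La_l(s)F((k-l)h)\Big| .
\]
A \emph{certificate} consists of a pure model $K$, a filter $a$ and a rational $\eta>0$ such that $\Delta_k(F)\le\eta$ whenever $F\in K-K$, $k\ge k_0+L$ and $|F^{[k]}|_L\le3\nu$. Its \emph{score} is $\nu\max_{\tau\le s\le H}\|a(s)\|_1+3\eta$.
\end{definition}

\begin{lemma}\label{lem:cover}
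(a) The drift of every attack in $\AT$ is contained in a stable model.

(b) Let $g$ be an attack family and let $\theta^0$ be generic with finite spectrum $\Lambda$. The drift of $g(\theta^0,\cdot)$ is contained in a stable model. For each $b>\nu\Gamma(\Lambda)$, it is also contained in the model of a certificate with score below $b$.
\end{lemma}

\begin{proof}
(a) Write $\delta^{\rm t}=g(\theta^0,\cdot)$ for large $t$, with $\theta^0$ generic, and take $\gamma$ and $Q$ from Definition \ref{def:att}. Consider the family $\partial_t^\gamma g$, set to zero where the derivative does not exist. Its exponent at $\theta^0$ is below $+\infty$, so its spectrum is finite by Lemma \ref{lem:gen}(b). Apply Lemma \ref{lem:inc} to this family to obtain $P$. Take $\eta=1/C$, with $C$ given by Lemma \ref{lem:win} for $(P,Q^2,\gamma)$, and obtain $U$ and $T$. We may assume that $g$ is $C^\gamma$ on $U\times[T,\infty)$. Choose $\mathcal Q\ni Q$ so small that, for $Q_1,Q_2\in\mathcal Q$, every member of $\ker(Q_1Q_2)$ is an $\eta$-solution of $Q^2$. Finally choose $k_0\ge T/h$, and then $M$, so large that the model contains the drift.

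Let $F\in K-K$. We decompose $F^{[k]}$ as in Lemma \ref{lem:win}. Since $Q_j(0)\ne0$, each oscillatory part has a primitive in $\ker Q_j$. Let $\psi$ be the difference of these two primitives. On the window, a primitive of $b_r$ is a polynomial of degree at most $\gamma$ plus a Taylor remainder bounded independently of $k$. Put the polynomials in $F_1$ and the remainders in $r$. The last term of \eqref{eq:phi} is bounded. Add its $(\gamma+1)$-fold integral from $kh$ to the tame part of $F$, put the result in $F_1$, and subtract the same integral from $r$. Now $F_1^{(\gamma+1)}$ is an $\eta$-solution of $P$, and \eqref{eq:win} gives \eqref{eq:stable}.

(b) Stability follows in the same way, with $\gamma=M=0$ and $Q=1$. For the certificate, let $E=\ker(sP)$. The sets $\{f\in E:|f|_L\le1\}$, $L\ge\dim E$, are compact and decrease with $L$. The roots of $sP$ are real, so a member of $E$ that is bounded at all the points $-lh$ lies in $E_\Lambda$. Hence
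\[
\Gamma_L:=\max\{|f(s)|:f\in E,\ |f|_L\le1,\ \tau\le s\le H\}
\]
decreases to $\Gamma(\Lambda)$. Fix $L$ and a rational $\eta>0$ with $\nu\Gamma_L+3\eta<b$.

By the Hahn--Banach theorem, each evaluation $f\mapsto f(s)$ on $E$ equals $\sum_la_lf(-lh)$ for a vector $a$ whose $\ell^1$ norm is the norm of that evaluation. Choose such vectors on a fine grid, approximate them by rational vectors and interpolate. This gives a filter with score below $b$ and with defect at most $\eta/2$ on $\{f\in E:|f|_L\le4\nu\}$.

The last term of \eqref{eq:phi} tends to $0$ uniformly on boxes. So, by Lemma \ref{lem:inc} and the first estimate in \eqref{eq:win}, we can shrink $U$ and increase $k_0$ until every $F^{[k]}$ with $F\in K-K$ and $|F^{[k]}|_L\le3\nu$ is as close to $E$ on $W$ as we wish. Then $\Delta_k(F)\le\eta$.
\end{proof}

A wrong model may agree with the data forever. The next lemma shows that this is harmless. For a drift $D$ and $k\ge k_0$, put
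\[
K_k(D)=\{D'\in K:\ |D'(lh)-D(lh)|\le2\nu\text{ for }k_0\le l\le k\}.
\]

\begin{lemma}\label{lem:shadow}
Each model $K$ has a constant $C_K$ with the following property. Let $D$ be the drift of an attack that is tame or lies in $\AT$. Either $K_k(D)$ is empty for all large $k$, or some $D^\circ$ lies in every $K_k(D)$. In the second case $D^\circ-D$ is bounded. If the attack is tame, then $\limsup_{t\to\infty}|D^\circ-D|\le C_K$. If moreover $K$ is pure, then $D^\circ-D$ converges.
\end{lemma}

\begin{proof}
The sets $K_k(D)$ are compact and nested, which gives the alternative. In the second case $F=D^\circ-D$ is at most $2\nu$ in modulus at the samples. For large $t$, $F'$ is the sum of a germ $\chi\in\HH$, a part of the form $\delta^{\rm p}$ of some order $\gamma$, and a member of $\ker Q$ with $Q$ oscillatory. The last two parts are exponentially bounded. So $\lambda(\chi)<\infty$, since otherwise $F$ would be unbounded at the samples.

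Put $\varphi=\chi^{(\gamma)}$ and decompose $F^{[k]}$ as in the previous proof. If $\lambda(\varphi)<0$, then $\varphi\to0$. In this case take $P=1$ and put the $(\gamma+1)$-fold integral of $\varphi$ in $r$. Otherwise take $P=s-\lambda(\varphi)$. For every $\eta>0$, $\varphi$ is eventually an $\eta$-solution of this $P$. In both cases Lemma \ref{lem:win} bounds $\|F^{[k]}\|_W$ for large $k$, so $F$ is bounded. It also bounds $\varphi(kh)$, which excludes $\lambda(\varphi)>0$. Thus $P\in\{1,s\}$.

If the attack is tame, then $\gamma$ is the order of $K$, $Q\in\mathcal Q$, and the eventual bound on $r$ depends only on $K$. The constant of Lemma \ref{lem:win} for one $Q$ also serves exact solutions of all nearby polynomials, since these are $\eta$-solutions of $Q$. Compactness of $\mathcal Q$ now gives $C_K$. If $K$ is also pure, then $F'=\chi$ has an eventual sign, so $F$ converges.
\end{proof}

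Enumerate the certificates as $(K^j,a^j,\eta_j)$, $j\ge1$.

\begin{lemma}\label{lem:admit}
There are integers $k_j\ge j$, each at least the value $k_0+L$ of certificate $j$, with the following property. For every attack family and almost every $\theta$, the drift $D$ of $g(\theta,\cdot)$ satisfies, for all large $k$,
\begin{equation}\label{eq:good}
\Delta_k^j(D'-D)<2\eta_j\qquad\text{whenever }k_j\le k\text{ and }D'\in K^j_k(D).
\end{equation}
Here $\Delta^j_k$ is the defect of $a^j$. The threshold on $k$ does not depend on $x(0)$.
\end{lemma}

\begin{proof}
Call $k\ge k_0+L$ \emph{bad} for $(j,D)$ if some $D'\in K^j_k(D)$ has $\Delta^j_k(D'-D)\ge2\eta_j$. This is unchanged when a constant is added to $D$.

For each $j$ and each tame attack, only finitely many $k$ are bad. This is clear if $K_k^j(D)$ is eventually empty. Otherwise Lemma \ref{lem:shadow} and a constant shift give $D''\in K^j$ with $D''-D\to0$. For large $k$, every $D'\in K_k^j(D)$ has $|(D'-D'')^{[k]}|_L\le3\nu$. Hence $\Delta^j_k(D'-D)\le\eta_j+o(1)$, uniformly in $D'$.

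On the disjoint union of the parameter sets of the countably many attack families, choose a probability measure that is equivalent to Lebesgue measure on each set. By compactness and continuity, the parameters for which a given $k$ is bad for $j$ form a closed set. So we can choose $k_j$ such that, with probability at least $1-2^{-j}$, no $k\ge k_j$ is bad for $j$. By the Borel--Cantelli lemma, almost surely only finitely many $j$ have a bad $k\ge k_j$. Each of these has finitely many bad $k$, which proves \eqref{eq:good}.
\end{proof}

Increase the $k_j$, if necessary, so that
\begin{equation}\label{eq:margin}
\nu\|a^j(s)\|_1+2\eta_j\le\text{score of certificate }j\qquad\text{for }\tau\le s\le H+h/k_j .
\end{equation}
Enumerate the stable models as well, and fix $L$, $B$ and $C_K$ for each. A \emph{fit} of a model at step $k$ is a member $D'$ with $|D'(lh)-z[l]|\le\nu$ for $k_0\le l\le k$. Every fit lies in $K_k(D)$. At time $t_k$ the defense builds a function $p_k$ on $[t_k,t_{k+2}]$ as follows, making all choices by a fixed rule.
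\begin{itemize}
\item[S1:] Among the first $k$ stable models, take the first one that has $k_0+L\le k$ and has a fit. Call the fit $c_k$, and put $r_k=B(1+4\nu)+C_K+1$. If there is no such model, put $c_k=r_k=0$.
\item[S2:] Among the certificates with $k_j\le k$ whose model has a fit, take one of least score, with fit $D'$. Put
\begin{equation}\label{eq:fine}
q_k(kh+s)=D'(kh+s)+\sum_{l=0}^La_l(s)\big(z[k-l]-D'((k-l)h)\big).
\end{equation}
If there is no such certificate, put $q_k=c_k$.
\item[S3:] Let $p_k(t)$ be the point of $[c_k(t)-r_k,\,c_k(t)+r_k]$ nearest to $q_k(t)$.
\end{itemize}
Set $p_{-1}=0$ and $p=0$ on $[0,t_0]$. On $[t_k,t_{k+1}]$ use
\begin{equation}\label{eq:law}
p=p_{k-1}+\min\Big\{1,\frac{(k+1)(t-t_k)}h\Big\}(p_k-p_{k-1}),\qquad u=u^0-\dot p .
\end{equation}
The function $p$ is locally Lipschitz, and the law is causal. It depends only on $h$, $\tau$, $\nu$ and the chosen structure. It uses no communication.

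\subsection{Main Results}

\begin{theorem}[Growth limit]\label{thm:1}
Consider \eqref{eq:plant} and \eqref{eq:meas} with $h,\nu>0$ and $\tau\ge0$.
\begin{itemize}
\item[(i)] Under the defense \eqref{eq:law}, $J(d_i)<\infty$ for every $\delta_i\in\AT$. If all $\delta_i\in\AT$ and Assumption \ref{ass:1} holds, then $\varepsilon$ is UUB, with $J(\varepsilon)\le G_0+G\max_iJ(d_i)$.
\item[(ii)] Let $\delta^0$ be any attack whose primitive is not exponentially bounded. For every controller and every open interval, there are $c$ in that interval and admissible errors $w$ such that $\varepsilon_i$ is unbounded under $\delta_i=c\,\delta^0$.
\item[(iii)] For every controller and every $\kappa>0$, some smooth attack with $|\delta_i(t)|\le e^{\kappa t}$ makes $\varepsilon_i$ unbounded.
\end{itemize}
In particular, for a tame $\delta^0$, some controller keeps $\varepsilon_i$ UUB under all multiples of $\delta^0$ if and only if $\lambda(\delta^0)<\infty$.
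\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:cover}, some stable model contains $D$. It always has a fit, so for large $k$ step S1 selects this model or one of the finitely many before it. Among these, the models with $K_k(D)$ eventually empty are never selected after some time. This time depends neither on $w$ nor on $x(0)$. Each remaining model has a member $D^\circ$ as in Lemma \ref{lem:shadow}. The fit $c_k$ differs from $D^\circ$ by at most $4\nu$ at the samples up to $k$. So \eqref{eq:stable} gives
\begin{equation}\label{eq:coarse}
|c_k-D|\le B(1+4\nu)+|D^\circ-D|\qquad\text{on }[t_k,t_{k+2}].
\end{equation}
The right side is bounded independently of $k$, $w$ and $x(0)$. Also $|p_k-c_k|\le r_k$, and $r_k$ takes finitely many values. Since $p$ is a convex combination of $p_{k-1}$ and $p_k$, we obtain $J(d_i)<\infty$.

On a bounded time interval only finitely many models are consulted, and their fits range over compact sets when $x(0)$ is bounded. So $d$ is uniformly bounded there too. Assumption \ref{ass:1} now gives the bound on $J(\varepsilon)$.

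(ii) Set $x(0)=0$, and fix the attacks and errors in the other channels. The input is then a causal function of $z_i$. Let $F(t)=\int_0^t\delta^0$ and $M_k=1+\max_{t\le kh}|F(t)|$. The ratios $M_{k+1}/M_k$ are unbounded, since otherwise $F$ would be exponentially bounded. So there are integers $0\le l_1<l_2<\cdots$ and times $s_n\le(l_n+1)h$ with $|F(s_n)|\ge4^nM_{l_n}$.

Choose $c_0$ and $0<\rho\le\nu$ with $[c_0-\rho,c_0+\rho]$ inside the interval, and put $l_0=-1$. Given $c_{n-1}$, supply the data $z_i[l]=c_{n-1}F(lh)$ for $l_{n-1}<l\le l_n$. These data fix the input up to time $s_n$. Choose the sign in $c_n=c_{n-1}\pm\rho2^{-n}/M_{l_n}$ so that
\[
\Big|c_nF(s_n)+\int_0^{s_n}u_i-x_i^*\Big|\ge\rho2^n .
\]
The limit $c=\lim c_n$ satisfies $|c-c_{n-1}|\le\rho/M_{l_n}$ for all $n\ge1$. Hence all supplied data are within $\nu$ of $cF(lh)$, and $|c-c_n|\,|F(s_n)|\le\rho$. Under the attack $c\,\delta^0$ we therefore have $|\varepsilon_i(s_n)|\ge\rho(2^n-1)$.

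(iii) For small $c>0$, the attack $\partial\big(ce^{\kappa t}\sin(\pi t/h)\big)$ obeys the envelope. It produces the same samples, and hence the same input, as the zero attack. The two errors differ by an unbounded function, so one of them is unbounded.

For the last statement, use (i) with $u^0=e^{-t}x^*$ if $\lambda(\delta^0)<\infty$. If $\lambda(\delta^0)=\infty$, then $\delta^0$ has an eventual sign, so its primitive is not exponentially bounded and (ii) applies.
\end{proof}

The example in (iii) also shows that the frequency restriction in Definition \ref{def:att} cannot be relaxed to include $\pi/h$.

\begin{theorem}[Optimal ultimate bound]\label{thm:2}
Let $g$ be any attack family, let $\delta_i=g(\theta,\cdot)$, and fix the attacks in the other channels.
\begin{itemize}
\item[(i)] Every controller, including one designed for $g$, has $J(\varepsilon_i)\ge\nu\Gamma(\Lambda(\theta))$ for almost every $\theta$.
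\item[(ii)] The defense \eqref{eq:law}, which does not depend on $g$, has $J(d_i)=\nu\Gamma(\Lambda(\theta))$ for almost every $\theta$. If $x^*$ is known and $u^0=e^{-t}x^*$, it therefore attains the bound in (i).
\end{itemize}
\end{theorem}

\begin{proof}
(i) \emph{Step 1: two-point inequality.} Set the initial states and errors of the other channels to zero. For a rational $b$ and an integer $T_0$, consider the parameters $\theta$ for which $|\varepsilon_i(t)|\le b$ for all $t\ge T_0$, all $|x_i(0)|\le\nu$ and all admissible $w_i$. Let $S$ be the closure of this set in $\Theta$. There are countably many such sets $S$, and almost every point of $S$ is a generic point of Lebesgue density one. So it suffices to prove $b\ge\nu\Gamma(\Lambda(\theta^0))$ at such a point $\theta^0$.

For $\theta,\theta'\in S$ and $|c|\le2\nu$, put $F(t)=c+\int_0^t\big(g(\theta',s)-g(\theta,s)\big)\,\mathrm ds$. We claim that
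\begin{equation}\label{eq:two}
\max_{0\le l\le k}|F(lh)|<2\nu\quad\Longrightarrow\quad|F(t)|\le2b\ \text{ for }T_0\le t\le kh+H .
\end{equation}
By continuity in $L^1_{\rm loc}$, it is enough to check this before taking the closure. Run $\theta'$ with initial state $c/2$ and errors $-F(lh)/2$. Run $\theta$ with initial state $-c/2$ and errors $F(lh)/2$. The data agree through step $k$, so the inputs agree until $kh+H$. The two regulation errors differ by $F$, which proves \eqref{eq:two}.

If the spectrum is empty, then $\Gamma=1$, and taking $\theta=\theta'$ gives $b\ge\nu$. Assume from now on that it is not empty.

\emph{Step 2: moving within $S$.} Let $X(\theta,t)$ be a real linear combination of definable vector fields on the parameter space whose entries have negative exponent at $\theta^0$. Let $U$ be a box around $\theta^0$. We claim that, for every large $k$, some integral curve $\theta(\sigma)$, $0\le\sigma\le1$, of $X(\cdot,kh)$ lies in $U$ and has both ends in $S$, and that its length tends to $0$ as $k\to\infty$.

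By Lemma \ref{lem:gen}, $X$ and $\partial_\theta X$ tend to $0$ as $t\to\infty$, uniformly near $\theta^0$. Take a small ball $O$ centered at $\theta^0$, more than half of whose volume lies in $S$. The time-one flows $\Psi_k$ converge to the identity in $C^1(O)$. So the volume of $\Psi_k(S\cap O)$ tends to that of $S\cap O$, and the volume of its part outside $O$ tends to $0$. Hence it meets $S\cap O$ for large $k$, as claimed.

We use the ends $\theta=\theta(0)$ and $\theta'=\theta(1)$ in \eqref{eq:two}. For fixed $T$, uniform continuity shows that the integral of $|g(\theta',\cdot)-g(\theta,\cdot)|$ over $[0,T]$ is $o(1)$ as $k\to\infty$.

\emph{Step 3: finite spectrum $(\lambda_1,\dots,\lambda_m)$.} The directions $v$ with $\lambda(\partial_vg(\theta^0,\cdot))\le0$ form a subspace of codimension $m$. Renumber the parameters so that the first $m$ coordinate directions span a complement. Their sensitivities then span a space with exponents exactly $\lambda_1,\dots,\lambda_m$. Let
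\[
A(\theta,t)=\big(\partial_t^{\,l-1}\partial_{\theta_j}g(\theta,t)\big)_{l,j=1}^m ,
\]
and let $\mathsf C$ be the companion matrix of $\prod_j(s-\lambda_j)$. By Lemma \ref{lem:ode}, $(\partial_tA)A^{-1}\to\mathsf C$ at $\theta^0$. Given $\eta>0$, apply Lemma \ref{lem:gen} with a rational matrix close to $\mathsf C$. This gives a set $U\times[T,\infty)$ on which $A$ is invertible and $\|(\partial_tA)A^{-1}-\mathsf C\|\le\eta$.

All eigenvalues of $\mathsf C$ are positive. For small $\eta$ and $\theta\in U$, Gronwall's inequality and variation of constants give
\begin{align}
\|A(\theta,t)A(\theta,t')^{-1}\|&\le Ce^{-\beta(t'-t)}\qquad(T\le t\le t'),\label{eq:back}\\
\int_T^{t'+H}\big\|A(\theta,t)A(\theta,t')^{-1}-e^{\mathsf C(t-t')}\big\|\,\mathrm dt&\le C\eta\qquad(t'\ge T),\label{eq:close}
\end{align}
where $C,\beta>0$ depend only on $\mathsf C$ and $H$. Taking $t=T$ in \eqref{eq:back} shows that the entries of $A(\theta^0,\cdot)^{-1}$ have negative exponent.

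Take $f\in E_\Lambda$ with $\sup_l|f(-lh)|<2\nu$. Put $c=f(-\infty)$ and $v=(f'(0),\dots,f^{(m)}(0))^{\rm T}$. The first entry of $e^{\mathsf Cs}v$ is $f'(s)$. Apply Step 2 to $X=(A^{-1}v,0)$. Along the curve, $\frac{\mathrm d}{\mathrm d\sigma}g(\theta(\sigma),t)$ is the first entry of $A(\theta(\sigma),t)A(\theta(\sigma),kh)^{-1}v$. Integrate in $\sigma$ and $t$, and use \eqref{eq:close} together with $f(T-kh)\to c$. This yields
\[
\sup_{0\le t\le kh+H}|F(t)-f(t-kh)|\le C\eta\|v\|+o(1).
\]
For small $\eta$ and large $k$, \eqref{eq:two} applies and gives $|f(s)|\le2b+C\eta\|v\|+o(1)$ on $[\tau,H]$. Let $k\to\infty$, then $\eta\to0$, and take the supremum over $f$. The result is $2\nu\Gamma(\Lambda)\le2b$.

\emph{Step 4: an infinite exponent.} In this case some $A=\partial_{\theta_j}g$ has exponent $+\infty$ at $\theta^0$. For any integer $R\ge1$, Lemma \ref{lem:gen} gives a set $U\times[T,\infty)$ on which $A\ne0$ and $\partial_tA/A\ge R$. Take $c=0$, and apply Step 2 to the field $\nu R/A$ in coordinate direction $j$. Then $g(\theta',t)-g(\theta,t)$ lies in $(0,\nu Re^{R(t-kh)}]$ for $T\le t\le kh$, and it is at least $\nu R$ for $t\ge kh$. So $|F|\le\nu+o(1)$ on $[0,kh]$, while $F(kh+H)\ge\nu RH-o(1)$. By \eqref{eq:two}, $2b\ge\nu RH$ for every $R$. Hence no such $\theta^0$ exists, and (i) is proved.

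(ii) The residual does not depend on $u^0$. So (i), applied with $u^0=e^{-t}x^*$, gives $J(d_i)\ge\nu\Gamma$ almost everywhere. For the reverse inequality, let $\theta$ be generic with finite spectrum and such that \eqref{eq:good} holds, and let $b>\nu\Gamma(\Lambda(\theta))$.

By Lemma \ref{lem:cover}(b), some certificate with score below $b$ always has a fit. So for large $k$, step S2 selects a certificate with score below $b$. With $F=D'-D$, \eqref{eq:fine} gives
\[
(q_k-D)(kh+s)=F(kh+s)-\sum_la_l(s)F((k-l)h)+\sum_la_l(s)w[k-l].
\]
By \eqref{eq:good} and \eqref{eq:margin}, this has modulus at most $b$ for $\tau\le s\le H+h/(k+2)$. That is the whole range on which \eqref{eq:law} uses $p_k$.

By Lemma \ref{lem:cover}(b), a stable model contains $D$, so \eqref{eq:coarse} holds. The attack is tame, so Lemma \ref{lem:shadow} gives $|c_k-D|\le r_k$ for large $k$. Thus $D(t)$ lies in the interval of step S3, and $|p_k-D|\le|q_k-D|\le b$. None of the thresholds on $k$ depends on $w$ or $x(0)$. Hence $J(d_i)\le b$.
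\end{proof}

\section{Analytical Case Studies}

The values below are the optimal ultimate bounds of Theorem \ref{thm:2}, divided by $\nu$. They hold for almost every parameter.

\subsection{Unknown Amplitude}

Let $g=\theta e^{\kappa t}$ with a fixed rational $\kappa>0$. Then $\Lambda=(\kappa)$. Every $f\in E_\Lambda$ satisfies $f(s)=e^{\kappa s}f(0)-(e^{\kappa s}-1)f(-\infty)$, and $2e^{\kappa s}-1$ is admissible in \eqref{eq:Gamma}. Hence
\begin{equation}\label{eq:A}
\Gamma=2e^{\kappa H}-1 .
\end{equation}

\subsection{Unknown Amplitude and Rate}

The experiments in \cite{source} use attacks of the form $g=\theta_1e^{\theta_2t}$. Let $\theta_2=\kappa>0$. The sensitivities span $e^{\kappa t}$ and $te^{\kappa t}$, so $\Lambda=(\kappa,\kappa)$. Let $s_*$ maximize $se^{-\kappa s}$ over $s\in\{h,2h,\dots\}$, and let $m_*$ be the maximum. For $f\in E_\Lambda$ and $s\ge0$,
\[
f(s)=\alpha f(0)-\beta f(-s_*)+(1-\alpha+\beta)f(-\infty),\qquad\beta=\frac{se^{\kappa s}}{m_*},\quad\alpha=e^{\kappa s}+\beta e^{-\kappa s_*}.
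\]
Here $1-\alpha+\beta\ge1-e^{\kappa s}+\kappa se^{\kappa s}\ge0$. So $|f(s)|\le1+2\beta$ for admissible $f$, with equality for $f(s)=1+2se^{\kappa s}/m_*$. Thus
\begin{equation}\label{eq:B}
\Gamma=1+\frac{2He^{\kappa H}}{m_*}.
\end{equation}
For small $\kappa H$, \eqref{eq:A} is about $1+2\kappa H$, whereas \eqref{eq:B} is about $1+2e\kappa H$. Not knowing the rate multiplies the excess over the measurement error by about $e$, however long the attack has been observed. For $\kappa=0.3\,\mathrm s^{-1}$ and $h=\tau=10\,\mathrm{ms}$, the two values are approximately $1.012$ and $1.033$.

\subsection{Attacks Without a Linear Generator}

For $g=\theta_1(1+t)^{\theta_2}\exp(\theta_3\sqrt t+\theta_4t)$ with $\theta_4>0$, the spectrum is $\theta_4$ repeated four times, so the bound is finite. For $g=\theta_1\exp(\theta_2\sqrt t)$ with $\theta_2>0$, the attack outgrows every polynomial. Its spectrum is nevertheless empty, so the residual has ultimate bound exactly $\nu$. For $g=\theta(1+t)^t$, the bound is infinite.

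\subsection{Privacy Masks}

Suppose that each sample is concealed by a persistent additive mask, of which the controller knows only an amplitude bound $\nu_{\rm m}$. The mask is then part of $w$. By Theorem \ref{thm:2}, for a finite spectrum it raises the optimal ultimate bound by exactly $\nu_{\rm m}\Gamma(\Lambda)$. This gives the cost of such masking. It does not quantify the privacy obtained.

\section{Conclusion}

With sampled, delayed and inexact measurements, a tame attack of unknown amplitude can be rejected exactly when it grows at most exponentially. One local defense rejects all such attacks. For almost every member of each attack family, its residual has the least possible ultimate bound, which is determined by the growth rates of the parameter sensitivities.

The results assume the quasi-static model, a known error bound, and unsaturated inputs that can be shaped between samples. The lists of stable models and certificates, and the admission times, are shown to exist but are not computed. The transient is not estimated. An efficient implementation for formulas of limited size remains open.

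\end{document}
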